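\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NSW}{\mathit{NSW}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\val}{\mathit{val}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\Greedy}{\mathit{Greedy}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}
\title{Maximizing Nash Social Welfare in 2-Value Instances:\\ An Almost-Linear Reduction of the Half-Integer Case to One Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods among $n$ agents with additive valuations. Every good is worth $1$ or $s$ to every agent, for a fixed half-integer $s>1$. The input lists the $e$ agent--good pairs of value $s$ and has size $N=n+m+e$. An allocation of maximum Nash Social Welfare ($\NSW$) is known to be computable in polynomial time. The known algorithm solves $O(n^3)$ parity matching problems already for a restricted version of the task.

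We reduce the unrestricted problem, in deterministic time $N^{1+o(1)}$, to a single maximum-cardinality matching problem in a graph of size $O(N\log N)$. Combined with the matching algorithm of a recent OpenAI preprint, this gives randomized time $N^{1+o(1)}$. Without that preprint we obtain deterministic time $O(N\sqrt{n+m}\,\log N)$. Conversely, maximum matching in general graphs reduces to the problem in linear time. The same bounds hold for leximin. They also hold for maximizing $\sum_i f(v_i(X_i))$ for any strictly increasing, strictly concave $f$, provided that increments of $f$ can be compared in constant time.
\end{abstract}

\section{Introduction}

We are given $m\ge1$ indivisible goods and $n\ge 1$ agents with additive valuations $v_1,\ldots,v_n$. In a \emph{2-value instance}, every $v_i(g)$ equals $1$ or $s$, for a fixed rational $s>1$. We look for an \emph{allocation}, i.e., a partition $X=(X_1,\ldots,X_n)$ of the goods, that maximizes the \emph{Nash Social Welfare}
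\[ \NSW(X)=\Big(\prod_i v_i(X_i)\Big)^{1/n}. \]
We view the instance as a bipartite graph on agents and goods. A pair $(i,g)$ with $v_i(g)=s$ is a \emph{heavy edge}. A good is \emph{heavy} if it lies on a heavy edge and \emph{light} otherwise. The input lists the $e$ heavy edges, and $N=n+m+e$ is its size. An allocation is \emph{restricted} if every heavy good is allocated along a heavy edge.

Akrami et al.~\cite{ACH} proved that the problem is polynomial when $2s$ is an integer and NP-hard for all other $s$. The difficult polynomial case is the half-integer case, in which $2s$ is odd. It is the subject of this paper. Mehlhorn~\cite{Meh} gave a shorter treatment of the best restricted allocation, which is now part of~\cite{ACH}. His algorithm makes up to $n/2$ improvements and solves $n^2$ parity matching problems to find each of them. For the unrestricted problem, the algorithm of~\cite{ACH} turns heavy goods into light goods one at a time and reoptimizes after each conversion. We improve on these results in three ways.

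The first improvement is the running time. After the heavy goods have been balanced, which is a flow problem, \emph{a single maximum-cardinality matching computation in a graph of size $O(N\log N)$ suffices}, also for the unrestricted problem. The rest takes time $O(N\log N)$. An optimal allocation can be found in deterministic time $O(N\sqrt{n+m}\log N)$ and, using the matching algorithm of the preprint~\cite{OAI}, in randomized time $N^{1+o(1)}$ (Theorem~\ref{time}). The latter is within a factor $N^{o(1)}$ of the input size.

The second improvement is the range of objectives. The algorithm maximizes $\sum_i f(v_i(X_i))$ for every strictly increasing, strictly concave $f$ (Theorem~\ref{optimal}). This covers $\NSW$, leximin, and all power means with exponent below one. For general $f$, the time bounds count a comparison of increments of $f$ as one step. Among the restricted allocations, which are the ones studied in~\cite{Meh}, a single allocation is optimal for all these objectives, and we find it within the same time bounds (Theorem~\ref{lorenz}).

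The third improvement is a converse. For every fixed half-integer $s$, maximum matching in general graphs reduces in linear time to maximizing $\NSW$ (Theorem~\ref{converse}). Hence, for $c\ge 1$, an $O(N^c)$ algorithm for either problem gives an $N^{c+o(1)}$ algorithm for the other.

Our proof does not use the correctness of the earlier algorithms. We put a common price on all goods and consider the profit of an agent as a function of the number of heavy goods available to her. This function is a concave function plus a non-negative multiple of a parity term (Lemma~\ref{split}). The parity term stays the same throughout an interval of prices, and a greedy allocation identifies the relevant interval. One matching computation then gives an assignment of the heavy goods that maximizes both parts at once.

\paragraph{Related Work:} The closest works are~\cite{ACH,Meh}. From them we take the plan of starting with a lexmin allocation of the heavy goods, filling the bundles greedily, and then repairing the parities of the small bundles by matching techniques. For integer $s$, Cousins, Viswanathan, and Zick~\cite{CVZ} handle $\NSW$, leximin, and power means, even for submodular valuations. For half-integer $s$, Vu, Nguyen, Elbassioni, and Rothe~\cite{VNER} maximize the minimum value of a bundle. They test each target value by a maximum-weight matching in a graph with $O(nm^2)$ edges. A leximin allocation maximizes the minimum value, so our bounds apply to their problem as well. The lexmin allocation is also known as an optimal semi-matching~\cite{HLLT,FLN}. Our use of prices is an instance of Lagrangian relaxation. The origins of our graph constructions are given where we use them.

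\section{The Algorithm}\label{algorithm}

We double all values. From now on a good is worth $2$ or $p=2s$, where $p\ge3$ is odd. A function $f:\NN_0\to\mathbf{R}$ is \emph{admissible} if $\Delta(u)=f(u+1)-f(u)$ is positive and strictly decreasing in $u$. We fix an admissible $f$ and maximize
\[ W_f(X)=\sum_i f(v_i(X_i)). \]
Let $C$ be sufficiently large for the instance. For $\NSW$ we take $f(u)=\ln u$ for $u\ge1$ and $f(0)=-C$. For the power mean with exponent $\theta<1$, $\theta\ne0$, we take $f(u)=u^\theta/\theta$, with $f(0)=-C$ if $\theta<0$. For leximin, which lexicographically maximizes the increasingly sorted vector of values, we take $f(u)=-C^{-u}$.

An \emph{assignment} $H$ is a set of heavy edges with at most one edge at each good. It is \emph{complete} if it covers all heavy goods. We write $h_i$ for the degree of agent $i$ in $H$, and likewise $a_i$ and $b_i$ for assignments $A$ and $B$. An agent of degree $k$ who takes $c$ goods, starting with those assigned to her, obtains a value of at least
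\[ \val(k,c)=p\min(k,c)+2\max(c-k,0). \]
Her \emph{gains} are the numbers $f(\val(k,c))-f(\val(k,c-1))$ for $c=1,2,\ldots$. They are sums over consecutive blocks of the sequence $\Delta(0),\Delta(1),\ldots$, first $k$ blocks of length $p$ and then blocks of length two. So they decrease with $c$. The \emph{gains of $H$} are the multiset of the gains of all agents, where agent $i$ has degree $h_i$.

The allocation $\Greedy(H)$ is formed as follows. Start with $c_i=0$ for all $i$. Then, $m$ times, increment $c_i$ for an agent whose next gain is largest. This selects $m$ largest gains of $H$. Give each agent $i$ exactly $\min(h_i,c_i)$ of the goods assigned to her by $H$. Distribute the other goods so that agent $i$ has $c_i$ goods in total. Her value is then at least $\val(h_i,c_i)$. Heavy goods may be allocated as light goods in this process.

The algorithm has four steps.
\begin{enumerate}
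\item Compute a lexmin assignment $B$; see Section~\ref{lexmin}.

\item Run $\Greedy(B)$ and let $\lambda_B$ be the last selected gain. Let $t\ge0$ be the smallest integer with $2\Delta(t)\le\lambda_B$. Let $r$ be the largest integer with $pr\le t$ and $r\equiv t \pmod 2$; note that $r\ge-1$. If $r\le0$, return $\Greedy(B)$.

\item Let $\rho(k)$ be the largest integer that is at most $\min(k,r)$ and has the parity of $r$. Among the assignments $A$ with all $a_i\le r$, compute one of maximum \emph{score} $\sum_i\rho(a_i)$.

\item Let $\lmin=2\Delta(t)$ and $\lmax=2\Delta(t-1)$. Let $\lo(H)$ be the number of gains of $H$ that exceed $\lmax$, and let $\hi(H)$ be the number that are at least $\lmin$. Move from $B$ towards $A$ through the assignments $B=H^0,H^1,\ldots,H^q$ of Section~\ref{moving}. Stop at the first $j$ with $\lo(H^j)=m$, or $\hi(H^j)=m$, or $j=q$. Return $\Greedy(H^j)$.
\end{enumerate}
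In the analysis we also use $\rho$, $\lmin$, and $\lmax$ when $r\le0$, with $\lmax=\infty$ if $t=0$. Thus $\lmin\le\lambda_B<\lmax$ in all cases.

As an illustration, take the example from~\cite{ACH,Meh} with $p=3$, two identical agents, two heavy goods, and three light goods. The degrees in $B$ are $(1,1)$. For $\NSW$, step 2 produces the values $7$ and $5$, so $\lambda_B=\ln(7/5)$, $t=6$, and $r=2$. We have $\lo(B)=4$ and $\hi(B)=6$. Step 3 finds the degrees $(2,0)$, and step 4 returns two bundles of value $6$.

\begin{lemma}\label{level}
The integer $t$ exists, $nt\le pm+n$, and $nr\le m+n$. Moreover, $\lo(B)\le m\le\hi(B)$.
\end{lemma}
\begin{proof}
Let $u_i=\val(b_i,c_i)$ at the end of $\Greedy(B)$. The next gain of agent $i$ is at least $2\Delta(u_i+1)$ and at most $\lambda_B$. So $t$ exists and $t\le u_i+1$ for every $i$. Now use $\sum_i u_i\le pm$ and $pr\le t$. The last claim holds because the $m$-th largest gain $\lambda_B$ lies in $[\lmin,\lmax]$.
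\end{proof}

\subsection{The LexMin Assignment}\label{lexmin}

Let $B$ be a complete assignment minimizing $\sum_i b_i(b_i+1)/2$. This is the optimal semi-matching of~\cite{HLLT} and the lexmin allocation of~\cite{Meh}. We need only the following standard property.

\begin{lemma}\label{concave}
If $\varphi:\NN_0\to\mathbf{R}$ is concave and non-decreasing, then $\sum_i\varphi(a_i)\le\sum_i\varphi(b_i)$ for every assignment $A$.
\end{lemma}
\begin{proof}
On $\{0,\ldots,m\}$, the function $\varphi$ is a constant plus a non-negative combination of the functions $\min(\cdot,k)$, $1\le k\le m$. It therefore suffices to treat one of these.

Say that agent $i$ points to agent $j$ if $B$ assigns to $i$ a good that is heavy for $j$. Let $R$ consist of the agents with $b_i>k$ and all agents reachable from them. Passing goods along a path from $i$ to $j$ changes the cost of $B$ by $b_j+1-b_i$. Hence $b_j\ge k$ for all $j\in R$. No good that $B$ assigns to $R$ is heavy for an agent outside $R$. Since $B$ is complete, $\sum_{i\notin R}a_i\le\sum_{i\notin R}b_i$. Thus
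\[ \sum_i\min(a_i,k)\le k|R|+\sum_{i\notin R}b_i=\sum_i\min(b_i,k). \qedhere \]
\end{proof}

\subsection{Moving Towards an Assignment of Maximum Score}\label{moving}

Assume $r\ge1$. Call agent $i$ \emph{small} if $b_i\le r$ and \emph{large} otherwise. A complete assignment $H$ is \emph{regular} if $h_i\le r$ for the small agents and $h_i=b_i$ for the large agents. The total degree of the small agents is the same in all regular assignments.

\begin{lemma}\label{sequence}
Given the assignment $A$ of step 3, we can find in time $O(N)$ a sequence $B=H^0,\ldots,H^q$ of regular assignments, represented by its successive changes, with the following properties.
\begin{enumerate}
\item In each change the degree of one small agent drops by one, the degree of another small agent rises by one, and all other degrees stay the same.
\item $H^q$ has maximum score among all assignments.
\end{enumerate}
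\end{lemma}
\begin{proof}
Form a directed multigraph on the agents and an extra vertex $\bot$. Each heavy good on which $A$ and $B$ disagree gives an arc from its owner in $B$ to its owner in $A$, or to $\bot$ if $A$ does not cover it. At agent $i$, outdegree minus indegree is $b_i-a_i$. Decompose the arcs, in linear time, into closed trails and open trails, where every open trail leads from a vertex with excess outdegree to a vertex with excess indegree. Then agent $i$ starts $\max(b_i-a_i,0)$ open trails and ends $\max(a_i-b_i,0)$ open trails. The vertex $\bot$ can only be the last vertex of an open trail.

Process the open trails that end in an agent one after the other. To process a trail, give each of its goods to its owner in $A$. The assignment stays complete. The first agent of the trail loses one unit of degree, the last agent gains one, and no other degree changes. Throughout, $h_i\le\max(a_i,b_i)\le\max(r,b_i)$. At the end, $h_i\ge a_i$ for all $i$.

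Consider any $H$ in the sequence. Lemma~\ref{concave} for $\min(\cdot,r)$, together with $\sum_i h_i=\sum_i b_i$, gives
\[ \sum_i\max(h_i-r,0)\ge\sum_i\max(b_i-r,0). \]
Each term on the left is at most the corresponding term on the right, so the terms are equal. Hence $H$ is regular. In particular, the processed trails start and end in small agents.

Finally, $\rho(k)=\rho(\min(k,r))$, so $A$ has maximum score among all assignments. Since $\rho$ is non-decreasing, the score of $H^q$ is at least that of $A$.
\end{proof}

Let $\chi(k)=0$ if $k\equiv t\pmod2$, and $\chi(k)=1$ otherwise.

\begin{lemma}\label{steps}
From $H^j$ to $H^{j+1}$, each of $\lo$ and $\hi$ changes by at most one. The assignment $H$ at which step 4 stops satisfies $\lo(H)\le m\le\hi(H)$.
\end{lemma}
\begin{proof}
Consider an agent of degree $k\le r$. Since $pk\le t$, each of her first $k$ gains is at least $p\Delta(t-1)>\lmax$. Her other gains are $\Delta(u)+\Delta(u+1)$ for $u=pk,pk+2,\ldots$. Such a gain exceeds $\lmax$ if and only if $u\le t-2$. It is at least $\lmin$ if and only if $u\le t-1$. Her contributions to $\lo$ and $\hi$ are therefore
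\[ k+\Big\lfloor\frac{t-pk}{2}\Big\rfloor=\frac{t-(p-2)k-\chi(k)}{2}
\qquad\text{and}\qquad
k+\Big\lceil\frac{t-pk}{2}\Big\rceil=\frac{t-(p-2)k+\chi(k)}{2}. \]
A change in the sequence affects two small agents and preserves the sum of their degrees. This proves the first claim.

The second claim follows by induction from Lemma~\ref{level}. Step 4 moves on only if both inequalities are strict, and then they still hold weakly after the move.
\end{proof}

\section{Prices and the Optimality of the Allocation}

Fix a real number $\lambda\in[\lmin,\lmax]$, the \emph{price} of a good. The \emph{profit} of an agent of degree $k$ is
\[ \pi_\lambda(k)=\max_{c\in\NN_0}\big(f(\val(k,c))-\lambda c\big). \]
The maximum exists, since only finitely many gains are at least $\lmin$. We say that $\lambda$ \emph{supports} $H$ if all gains selected by $\Greedy(H)$ are at least $\lambda$ and all other gains of $H$ are at most $\lambda$.

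\begin{lemma}\label{certificate}
If $\lambda$ supports $H$ and $H$ maximizes $\sum_i\pi_\lambda(h_i)$ among all assignments, then $\Greedy(H)$ maximizes $W_f$ among all allocations.
\end{lemma}
\begin{proof}
Since $\lambda$ supports $H$, the number $c_i$ chosen by $\Greedy(H)$ attains the maximum in $\pi_\lambda(h_i)$. So $W_f(\Greedy(H))\ge\lambda m+\sum_i\pi_\lambda(h_i)$.

Let $X$ be any allocation and let $H'$ be the set of heavy edges that it uses. Then $v_i(X_i)=\val(h'_i,|X_i|)$, and hence
\[ W_f(X)\le\sum_i\big(\pi_\lambda(h'_i)+\lambda|X_i|\big)\le\lambda m+\sum_i\pi_\lambda(h_i). \qedhere \]
\end{proof}

The profit is in general not concave in the degree. The next lemma, which is the core of the proof, shows that it becomes concave when a multiple of $\rho$ is subtracted.

\begin{lemma}[Splitting the Profit]\label{split}
Let $\delta=\frac12\min(\lambda-\lmin,\ \lmax-\lambda)\ge0$. Then
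\[ \pi_\lambda(k)=\delta\rho(k)+\varphi(k)\qquad\text{for all }k\in\NN_0, \]
where $\varphi$ is concave and non-decreasing on $\NN_0$ and affine on $\{0,\ldots,r\}$.
\end{lemma}
\begin{proof}
Put $\mu=\lambda/2$ and $\psi(u)=f(u)-\mu u$. The function $\psi$ is concave. We have $\psi(t)-\psi(t+1)=(\lambda-\lmin)/2$ and, if $t\ge1$, $\psi(t)-\psi(t-1)=(\lmax-\lambda)/2$. So $\psi$ is maximal at $t$, and
\begin{equation}\label{slope}
\psi(t)-\psi(u)\ge\delta(u-t)\quad\text{for }u\ge t,
\qquad\qquad
\delta\le\mu-\Delta(t)<(p-2)\mu.
\end{equation}

Let $w(j)=\max_{\ell\in\NN_0}\big(f(pj+2\ell)-\lambda(j+\ell)\big)$ be the best profit with exactly $j$ goods of value $p$. Since $\val(k,c)$ is the maximum of $pj+2(c-j)$ over $0\le j\le\min(k,c)$, we have $\pi_\lambda(k)=\max_{0\le j\le k}w(j)$. The expression maximized in $w(j)$ equals $\psi(pj+2\ell)+(p-2)\mu j$. If $pj>t$, the best choice is $\ell=0$. If $pj\le t$, then $pj+2\ell$ can be made equal to $t$ when $\chi(j)=0$. When $\chi(j)=1$, it can be made equal to $t-1$ and to $t+1$, but not to $t$. Therefore
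\[ w(j)=\psi(t)+(p-2)\mu j-\loss(j),\qquad
\loss(j)=\begin{cases}\delta\chi(j)&\text{if }pj\le t,\\ \psi(t)-\psi(pj)&\text{if }pj>t.\end{cases} \]

We claim that $\eta(j)=\loss(j)-\delta\,(j-\rho(j))$ is convex on $\NN_0$ and vanishes for $0\le j\le r$. The latter holds because $j-\rho(j)=\chi(j)$ in this range. For integers $j\ge r$ define
\[ \xi(j)=\psi(t)-\psi(\max(pj,t))-\delta(j-r). \]
The function $\xi$ is convex, because $\psi$ is concave and maximal at $t$. Also $\xi(r)=0$. We show that $\eta(j)=\max(0,\xi(j))$ for $j>r$; note that $\rho(j)=r$ for these $j$.
\begin{itemize}
\item If $pj\le t$, then $j=r+1$ by the maximality of $r$. So $\eta(j)=0$ and $\xi(j)=-\delta\le0$.
\item If $pj>t$, then $\eta(j)=\xi(j)$. By~(\ref{slope}), $\xi(j)\ge0$ follows from $pj-t\ge j-r$. This inequality is clear for $j=r+1$. It holds for $j=r+2$, because $p(r+2)$ exceeds $t$ and has the parity of $t$. It then holds for all larger $j$.
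\end{itemize}
The function $\max(0,\xi)$ is convex and non-negative on $j\ge r$ and is zero at $r$. Extending it by zero to the left keeps it convex. This proves the claim.

It follows that
\[ \gamma(j)=w(j)-\delta\rho(j)=\psi(t)+\big((p-2)\mu-\delta\big)j-\eta(j) \]
is concave on $\NN_0$. By~(\ref{slope}), it is affine and increasing on $\{0,\ldots,r\}$. Let $\varphi(k)=\max_{0\le j\le k}\gamma(j)$. This function follows $\gamma$ as long as $\gamma$ increases and is constant afterwards. So it has the required properties.

It remains to check $\pi_\lambda=\delta\rho+\varphi$. If $r\le0$, then $\rho$ is constant on $\NN_0$ and this is immediate. Otherwise $\gamma$ and $w=\delta\rho+\gamma$ are both increasing on $\{0,\ldots,r\}$. For $k\le r$, the maxima defining $\pi_\lambda(k)$ and $\varphi(k)$ are thus both attained at $j=k$. For $k>r$, both may be restricted to $r\le j\le k$, where $\rho(j)=\rho(k)$.
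\end{proof}

\begin{theorem}\label{optimal}
For every half-integer $s>1$ and every admissible $f$, the algorithm returns an allocation that maximizes $W_f$ among all allocations.
\end{theorem}
\begin{proof}
We exhibit a price for which Lemma~\ref{certificate} applies.

If $r\le0$, take $\lambda=\lambda_B$. It supports $B$. Since $\rho$ is constant, $B$ maximizes the total profit by Lemmas~\ref{split} and~\ref{concave}.

Now let $r\ge1$, and let $H$ be the assignment at which step 4 stops. Consider any $\lambda\in[\lmin,\lmax]$ and the associated $\delta$ and $\varphi$. Since $H$ is regular and $\varphi$ is affine on $\{0,\ldots,r\}$, we have $\sum_i\varphi(h_i)=\sum_i\varphi(b_i)$. By Lemma~\ref{concave}, this is the maximum over all assignments. Hence $H$ maximizes the total profit at price $\lambda$ if $\delta=0$ or if $H$ has maximum score. By Lemma~\ref{steps}, one of three cases occurs.
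\begin{itemize}
\item If $\lo(H)=m$, then $\lambda=\lmax$ supports $H$, and $\delta=0$.
\item If $\hi(H)=m$, then $\lambda=\lmin$ supports $H$, and $\delta=0$.
\item If $\lo(H)<m<\hi(H)$, then $H=H^q$ has maximum score. The $m$-th largest gain $\lambda$ of $H$ lies in $[\lmin,\lmax]$ and supports $H$.\qedhere
\end{itemize}
\end{proof}

\section{The Algorithmics of Maximizing the Score}

We work on a RAM with words of logarithmic length and use the following results.
\begin{enumerate}
\item[(R1)] A minimum-cost flow in a network of size $S$ with polynomially bounded integral demands, capacities, and costs can be found in deterministic time $S^{1+o(1)}$~\cite{BCK}.
\item[(R2)] An optimal semi-matching in a bipartite graph $(V,E)$ can be found in deterministic time $O(\sqrt{|V|}\,|E|\log|V|)$~\cite{FLN}.
\item[(R3)] Let a multigraph of size $S$, possibly with loops, have degree bounds of sum $\Phi$. A largest set of edges obeying the bounds can be found in deterministic time $O(\sqrt{\Phi}\,S)$~\cite{HP,Gab}. A loop adds two to the degree of its vertex.
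\item[(R4)] There is a randomized algorithm that runs in time $(|V|+|E|)^{1+o(1)}$ on a simple graph $(V,E)$ and returns a maximum-cardinality matching with probability at least $2/3$~\cite{OAI}.
\end{enumerate}
Result (R4) is from a recent preprint. It is used only for the randomized bound.

We turn to step 3, so $r\ge1$. If all $a_i\le r$, then
\begin{equation}\label{score}
\sum_i\Big(a_i+\Big\lfloor\frac{r-a_i}{2}\Big\rfloor\Big)=\frac12\Big(nr+\sum_i\rho(a_i)\Big).
\end{equation}
Write $\sigma(A)$ for this number. Step 3 asks for an assignment maximizing $\sigma$. Our first method uses the standard encoding of parity constraints by loops.

\begin{lemma}\label{loops}
Step 3 can be performed in deterministic time $O(N\sqrt{n+m})$.
\end{lemma}
\begin{proof}
Take the heavy edges and add $\floor{r/2}$ loops at each agent. Bound the degree of each good by one and the degree of each agent by $r$. The heavy edges of a feasible edge set form an assignment $A$ with all $a_i\le r$. The largest feasible set whose heavy edges are $A$ has $\sigma(A)$ edges. By Lemma~\ref{level}, the multigraph has size $O(N)$ and the bounds sum to at most $2m+n$. Apply (R3).
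\end{proof}

To obtain an ordinary matching problem, we give each agent $r$ slots and let unused slots be matched to each other. Paired slots also appear in~\cite{VNER}. Joining every slot to all heavy goods of its agent would create too many edges, so we connect them through a butterfly network. The routing property that we need is classical; see~\cite{Lei}.

\begin{lemma}\label{butterfly}
For every power of two $d$, we can construct in time $O(d\log 2d)$ an acyclic digraph $F_d$ with $d$ inputs and $d$ ordered outputs such that any $a$ inputs can be joined to the first $a$ outputs by vertex-disjoint paths.
\end{lemma}
\begin{proof}
$F_1$ is a single vertex. For $d\ge2$, take $d$ new inputs and two copies of $F_{d/2}$. Inputs $2j-1$ and $2j$ have arcs to the $j$-th input of each copy. The $j$-th outputs of the first and second copy become outputs $2j-1$ and $2j$, respectively.

Send the $a$ given inputs, in increasing order, alternately to the first and the second copy. If inputs $2j-1$ and $2j$ are both given, they go to different copies, so there is no collision. By induction, the paths can be continued to the first $\ceil{a/2}$ outputs of the first copy and the first $\floor{a/2}$ outputs of the second copy.
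\end{proof}

\begin{lemma}\label{matching}
Step 3 reduces in time $O(N\log N)$ to one maximum-cardinality matching problem in a simple graph with $O(N\log N)$ vertices and edges.
\end{lemma}
\begin{proof}
For agent $i$, let $d_i$ be the smallest power of two that is at least $r$ and at least the number of her heavy edges. She receives a copy of $F_{d_i}$, in which each of her heavy edges has its own input. By Lemma~\ref{level}, $\sum_i d_i=O(N)$.

The graph has a vertex for each good, slots $z_{i,1},\ldots,z_{i,r}$ for each agent $i$, and two vertices $x^-,x^+$ for each network vertex $x$. Its edges are
\begin{itemize}
\item $x^-x^+$ for each network vertex $x$, and $x^+y^-$ for each arc $(x,y)$;
\item $gx^-$, where $x$ is the input belonging to the heavy edge $(i,g)$;
\item $y^+z_{i,j}$ for $j\le r$, where $y$ is the $j$-th output of the network of $i$;
\item the \emph{slot edges} $z_{i,j}z_{i,j+1}$ for $j<r$.
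\end{itemize}
Let $M_0$ be the matching formed by the edges $x^-x^+$.

Let $A$ be an assignment with all $a_i\le r$. By Lemma~\ref{butterfly}, there are vertex-disjoint $M_0$-augmenting paths from the goods of each agent $i$ to her first $a_i$ slots. Augment along them and add $\floor{(r-a_i)/2}$ slot edges on her remaining slots. The resulting matching has $|M_0|+\sigma(A)$ edges.

Conversely, let $M$ be a matching, and let $M'$ be $M$ without its slot edges. Without slot edges the graph is bipartite, with the goods and the vertices $x^+$ on one side. At least $|M'|-|M_0|$ components of $M'\oplus M_0$ are $M_0$-augmenting paths. Each has odd length and ends in two vertices not covered by $M_0$. So it joins a good $g$ to a slot of some agent $i$. Its inner vertices are covered by $M_0$ and hence all lie in the network of $i$. Thus $(i,g)$ is a heavy edge.

These edges form an assignment $A$ with all $a_i\le r$ and $\sum_i a_i\ge|M'|-|M_0|$. At least $a_i$ slots of agent $i$ are covered by $M'$, so $M$ contains at most $\floor{(r-a_i)/2}$ of her slot edges. Hence $|M|\le|M_0|+\sigma(A)$. If $M$ is maximum, $A$ therefore maximizes $\sigma$. It is obtained from $M$ in time linear in the size of the graph.
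\end{proof}

The algorithm accesses $f$ only by comparing two numbers, each of which is a gain or has the form $2\Delta(u)$. We call this an \emph{$f$-comparison}.

\begin{theorem}\label{time}
Let $s>1$ be a fixed half-integer and let $f$ be admissible. Count an $f$-comparison as one step. An allocation maximizing $W_f$ can be computed
\begin{enumerate}
\item[(a)] in deterministic time $N^{1+o(1)}$ plus at most one maximum-cardinality matching computation in a simple graph of size $O(N\log N)$;
\item[(b)] in deterministic time $O(N\sqrt{n+m}\,\log N)$;
\item[(c)] using (R4), in time $N^{1+o(1)}$ with success probability at least $2/3$.
\end{enumerate}
For $\NSW$ and for leximin, an $f$-comparison takes constant time, so these are ordinary RAM bounds.
\end{theorem}
\begin{proof}
Correctness is Theorem~\ref{optimal}. The two runs of $\Greedy$ take $O(N\log N)$ steps with a heap. By Lemma~\ref{level}, binary search finds $t$ in $O(\log N)$ steps. To compute $\lo(B)$ and $\hi(B)$, we inspect the first $b_i$ gains of each agent $i$. Her other gains are counted in constant time by the criteria $u\le t-2$ and $u\le t-1$ from the proof of Lemma~\ref{steps}, which are valid for every degree. Each change in the sequence of Lemma~\ref{sequence} requires a constant-time update of the two counts. So everything except steps 1 and 3 takes $O(N\log N)$ steps.

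Step 1 is a minimum-cost flow problem of size $O(N)$~\cite{HLLT}. Every heavy good supplies one unit, which travels along a heavy edge to an agent. An agent with $k$ heavy edges is joined to the sink by $k$ unit-capacity arcs of costs $1,\ldots,k$. Now (a) follows from (R1) and Lemma~\ref{matching}, and (c) follows from (a) and (R4). Part (b) follows from (R2) and Lemma~\ref{loops}.

An $f$-comparison asks for the sign of a combination of at most four values $f(u)$, with bounded integer coefficients and $u=O(m)$. For $\NSW$, the coefficient of $f(0)=-C$ decides if it is non-zero. Otherwise we compare two products of a bounded number of integers of size $O(m)$. For leximin, the smallest $u$ with a non-zero coefficient decides. In neither case is $C$ written down.
\end{proof}

\section{Restricted Allocations}

We next treat the setting of~\cite{Meh}. Here the optimum can be chosen independently of the objective.

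\begin{theorem}\label{lorenz}
Let $s>1$ be a fixed half-integer. Within each of the bounds of Theorem~\ref{time}, and without access to any $f$, we can compute a restricted allocation that maximizes, among all restricted allocations and simultaneously,
\begin{enumerate}
\item $W_f$ for every admissible $f$, and in particular $\NSW$;
\item the sum of the $k$ smallest bundle values, for every $1\le k\le n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The restricted allocations are exactly the allocations of maximum total value. Let $f$ be admissible and let $f_D(u)=f(u)+Du$ with $D>0$. Then $f_D$ is admissible. For large $D$, every maximizer of $W_{f_D}$ is restricted and maximizes $W_f$ among the restricted allocations.

Run the algorithm for $f_D$. It compares numbers of three forms:
\[ pD+f(u+p)-f(u),\qquad 2D+\Delta(u)+\Delta(u+1),\qquad 2D+2\Delta(u). \]
If $D>2\Delta(0)$, every number of the first form exceeds all numbers of the other two forms. Numbers of the first form strictly decrease with $u$. The others are ordered according to
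\[ 2\Delta(0)>\Delta(0)+\Delta(1)>2\Delta(1)>\Delta(1)+\Delta(2)>\cdots. \]
So the outcome of each comparison is independent of $f$ and can be determined in constant time. A single run is therefore valid for all $f$, which proves the first claim.

For an integer $\tau\ge0$, apply the first claim to $f(u)=\min(u,\tau)+\varepsilon\ln(1+u)$ and let $\varepsilon>0$ tend to zero. It follows that the output maximizes $\sum_i\min(v_i(X_i),\tau)$ among the restricted allocations. This gives the second claim, because the sum of the $k$ smallest bundle values is
\[ \max_{\tau\in\NN_0}\Big(\sum_i\min(v_i(X_i),\tau)-(n-k)\tau\Big). \qedhere \]
\end{proof}

\section{A Reduction from Maximum Matching}

Finally, we show that the matching computation cannot be avoided. The construction is the two-dimensional version of the hypergraph matching reductions in~\cite{ACH,VNER}. We choose the number of light goods so that it yields a maximum matching even when there is no perfect one.

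\begin{theorem}\label{converse}
Let $s>1$ be a fixed half-integer. From a non-empty graph $G=(V,E)$ without isolated vertices we can construct, in time $O(|E|)$, a 2-value instance such that every allocation of maximum $\NSW$ yields a maximum matching of $G$ in time $O(|E|)$. The same holds for $W_f$ with any admissible $f$, and for optimal restricted allocations.
\end{theorem}
\begin{proof}
The agents are the edges of $G$. Each vertex is a good that is heavy exactly for its incident edges. Let $\epsilon\in\{0,1\}$ be the parity of $|V|$. We add $L=\big(p(2|E|-|V|)+\epsilon\big)/2$ light goods; this is a non-negative integer. With $t=2p$, we have $p|V|+2L=nt+\epsilon$.

Let $\mu=(\Delta(t-1)+\Delta(t))/2$, $\delta=(\Delta(t-1)-\Delta(t))/2$, and $\psi(u)=f(u)-\mu u$. Then $0<\delta<\mu$. For $u\ne t$ we have $\psi(u)\le\psi(t)-\delta$, with equality for $u=t\pm1$.

Consider an allocation $X$ that uses $K$ heavy edges. The agents owning both of their endpoints form a matching $M_X$ of $G$. Exactly $K-2|M_X|$ agents own just one of their endpoints. Their values are odd and hence differ from $t$. The total value of $X$ is $2m+(p-2)K$. Therefore
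\begin{equation}\label{bound}
W_f(X)\le n\psi(t)+2\mu m+\big((p-2)\mu-\delta\big)K+2\delta|M_X|.
\end{equation}
The coefficients of $K$ and $|M_X|$ are positive, and $K\le|V|$.

Now take a maximum matching $M$ and give every edge of $M$ its two endpoints. Give each of the $\omega=|V|-2|M|$ uncovered vertices to an incident edge. These edges are distinct, because no edge joins two uncovered vertices. Note that $\omega\equiv\epsilon\pmod 2$. Using light goods, raise $(\omega+\epsilon)/2$ of these $\omega$ agents to value $t+1$, the other $(\omega-\epsilon)/2$ to value $t-1$, and all remaining agents to value $t$. The total value is $nt+\epsilon$, so exactly $L$ light goods are used.

This allocation is restricted and attains equality in~(\ref{bound}) with $K=|V|$ and $M_X=M$. Hence $|M_X|=|M|$ for every optimal allocation $X$ and for every optimal restricted allocation $X$. All values in the constructed allocation are positive. So the maximizers of $\NSW$ are exactly the maximizers of $W_f$ for the logarithmic $f$ of Section~\ref{algorithm}.
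\end{proof}

\end{document}
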